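\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\U}{\mathbf{U}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\suc}{\mathrm{suc}}

\begin{document}

\title{Non-identical adaptive group testing\\ within a constant of the entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each item of a population is defective independently, with its own known probability. We construct an adaptive group testing algorithm which makes no errors and, if every probability is below an absolute constant, uses on average at most $H+C_0$ tests. Here $H$ is the entropy of the population and $C_0$ is an absolute constant. Earlier bounds exceed $H$ by a multiple of the expected number of defectives. We deduce a necessary and sufficient condition for the strong capacity to equal $1$, and the second-order term in the number of tests needed for a given error probability. The expected number of defectives may grow linearly with the population.
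\end{abstract}

\section{Introduction and notation}

\subsection{The Probabilistic group testing problem}

In group testing, which goes back to Dorfman \cite{dorfman} and is surveyed in \cite{ajs}, a test on a set of items is positive exactly when the set contains a defective. We call the outcome the \emph{value} of the set. An adaptive algorithm chooses each set after seeing the earlier outcomes.

We use the model of \cite{li,kjp}. There are $N$ items, and their defectivity indicators $\U=(U_1,\dots,U_N)$ are independent, with known $\pr(U_i=1)=p_i\in(0,1)$. We write $\log$ for $\log_2$ and $h(\cdot)$ for binary entropy, and put $\mu=\sum_i p_i$ and
\[
\imath(\uu)=-\log\pr(\U=\uu).
\]
The mean of $\imath(\U)$ is the entropy $H=\sum_i h(p_i)$, and its variance is
\[
V=\sum_i p_i(1-p_i)\log^2\frac{1-p_i}{p_i}.
\]

\subsection{Group testing capacity}

Let $\pr(\suc)$ be the probability of recovering $\U$ exactly with a budget of $B$ tests. The following notion comes from \cite{bja,kjp}.

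\begin{definition}
A sequence of problems has \emph{strong capacity} $1$ if, for every $\epsilon>0$,
\begin{enumerate}
\item all algorithms with $\liminf H/B\ge 1+\epsilon$ have $\pr(\suc)\to0$, and
\item some algorithms with $\liminf H/B\ge1-\epsilon$ have $\pr(\suc)\to1$.
\end{enumerate}
\end{definition}

\subsection{Main results}

The main theorem of Kealy, Johnson and Piechocki \cite{kjp} gives $\pr(\suc)\to1$ with $(1+o(1))H$ tests when $\mu\to\infty$, $\mu/H\to0$ and a further variance condition holds. Its budget exceeds $H$ by more than $3\mu$. The best bound we know of for the expected number of tests is $H+3\mu+1$, due to Doger and Ulukus \cite{doger}. We show that items of small probability need contribute only a constant in total to the excess.

\begin{theorem}\label{thm:main}
There are absolute constants $p_0>0$ and $C_0$ with the following property. Given any $N$ and $p_1,\dots,p_N$, put
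\[
\mu_+=\sum_{i:\,p_i>p_0}p_i,\qquad \Delta=C_0+2\mu_+ .
\]
There is a deterministic adaptive algorithm which always recovers $\U$, such that:
\begin{enumerate}
\item its number of tests $T$ satisfies
\begin{equation}\label{eq:main}
H\le \ep T\le H+\Delta;
\end{equation}
\item if it is stopped after $B$ tests then, for every $t>0$,
\begin{equation}\label{eq:suc}
\pr(\suc)\ge\pr\big(\imath(\U)\le B-t\big)-\frac{\Delta+1}{t}.
\end{equation}
\end{enumerate}
In particular, $\ep T\le H+C_0$ whenever $\max_i p_i\le p_0$.
\end{theorem}

Nothing is assumed about $\mu$, the smallest $p_i$, or the ratios between the $p_i$.

\begin{corollary}\label{cor:cap}
Suppose that $H\to\infty$ and $\mu_+/H\to0$. The strong capacity is $1$ if and only if $\imath(\U)/H\to1$ in probability. This covers every regime of the main theorem of \cite{kjp}.
\end{corollary}

\begin{corollary}\label{cor:disp}
Suppose that $V\to\infty$, $\mu_+=o(\sqrt V)$, and $(\imath(\U)-H)/\sqrt V$ converges in law to a standard normal variable, with distribution function $\Phi$. For fixed $\epsilon\in(0,1)$, the least budget giving $\pr(\suc)\ge1-\epsilon$ is
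\[
H+\sqrt V\,\Phi^{-1}(1-\epsilon)+o(\sqrt V).
\]
The hypotheses hold if $p_i\equiv p\le p_0$ and $Np\to\infty$, whether $p$ is fixed or tends to $0$.
\end{corollary}

\section{Algorithms and existing results}

\subsection{Upper bounds on success probability}

Johnson \cite[Theorem 4.4]{johnson} proved that, with $B$ tests, $\pr(\suc)$ is at most the total probability of the $2^B$ most likely values of $\U$. Each value with $\imath(\uu)>B+t$ has probability below $2^{-B-t}$. Hence every algorithm satisfies
\begin{equation}\label{eq:conv}
\pr(\suc)\le\pr\big(\imath(\U)\le B+t\big)+2^{-t}.
\end{equation}
For identical probabilities, \cite{johnson} also gives a normal approximation to this converse. Corollary \ref{cor:disp} shows that the approximation is attained.

\subsection{Binary search algorithms}

The earlier upper bounds come from binary splitting, as in \cite{sobelgroll,hwang}. The expected number of tests was bounded by $2H+O(\mu)$ in \cite{li}. The coefficient of $H$ was reduced to $1$ in \cite{kjp}, allowing a small error probability. For $p_i<1/2$, the bound in \cite{doger} is $H+3\mu+1$, or $H+2\mu+1$ for identical probabilities. For correlated items, \cite{nikpey} gives bounds of order $H+\mu$.

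These searches are nested: once a set is positive, they test only inside it until a defective is found. A loss proportional to $\mu$ is inherent in this. For identical $p\to0$, the optimal nested procedure exceeds the entropy by about $0.03$ tests per defective \cite{zp}. For fixed $p\le1/2$, Aldridge \cite{aldridge} obtains $H/B>0.95$ in this way.

We will finish our algorithm with the following nested search, which is a direct application of alphabetic coding.

\begin{lemma}\label{lem:gm}
Let $Q$ be any distribution on configurations of a finite set of items. There is an algorithm which recovers each $\uu$ in its support with at most $-\log Q(\uu)+2(F+1)$ tests, where $F$ is the number of defectives in $\uu$.
\end{lemma}
\begin{IEEEproof}
Order the items, and search repeatedly for the position of the next defective, with ``none'' as a last position. Comparing this position with a threshold is one group test. By Gilbert and Moore \cite{gm}, for any law on an ordered set there is a comparison tree which finds an outcome of probability $q$ in at most $2-\log q$ steps. Apply this to the conditional law of each position in turn. There are $F+1$ searches, and their conditional probabilities multiply to $Q(\uu)$.
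\end{IEEEproof}

\subsection{Summary of our contribution}

A test which is positive with conditional probability $q$ wastes $1-h(q)$ bits. To prove \eqref{eq:main} we must keep the total waste bounded, so almost every test must be very nearly fair. There are two obstacles. First, adding one item to a pool changes $q$ by a fixed amount. Second, if two identical items of probability $p$ are known only to contain a defective, then each has posterior probability $1/(2-p)>1/2$, and no fair test can involve either.

The algorithm has four steps.
\begin{enumerate}
\item Merge items of extremely small probability into bundles.
\item Divide most of the population into groups of decreasing size, each with nearly equal probabilities.
\item Resolve each group by a procedure called a \emph{unit}. Whenever a unit needs an unfair test, it asks the next unit to simulate that test by nearly fair ones.
\item Search the defective bundles, and apply Lemma \ref{lem:gm} to whatever remains.
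\end{enumerate}

Within a unit we keep chains of overlapping positive sets. The overlaps make some items more likely than others, which removes the second obstacle. They also produce posterior probabilities that fill an interval very finely, which removes the first. Each unit asks for at most half as many simulated tests as it can provide, so only boundedly many are left at the end.

Grouping items of bounded ratio is taken from \cite{kjp}. The aim of making each test fair, and pools that mix a positive set with other items, go back to Sobel and Groll \cite{sobelgroll} and Sobel \cite{sobel}. The analysis of bundles uses the sibling property of Huffman trees, following Gallager \cite{gallager}.

\subsection{Wider context: source coding}

With unrestricted yes/no questions, Huffman coding needs fewer than $H+1$ questions on average. Dagan et al. \cite{dfgm} study small families of questions which retain such guarantees. Theorem \ref{thm:main} says that, for independent rare defectives, questions of the form ``does this set contain a defective?'' retain the guarantee up to a constant. The expansion in Corollary \ref{cor:disp} is the familiar one from lossless compression \cite{kv}.

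\section{Analysis and new bounds}

\subsection{The cost of unfair tests}

We allow private randomness, and also \emph{coins}. A coin is a fictitious item, defective with probability $0.12$, which the algorithm simulates. It is consulted only to form the outcomes of tests that contain it, so posterior probabilities treat it like any other unknown item.

\begin{lemma}\label{lem:waste}
Consider a first stage with boundedly many tests, the $t$th being positive with conditional probability $q_t$. Suppose it uses $c$ coins and leaves $F$ defectives unidentified. Then some deterministic zero-error algorithm has
\[
\ep T\le H+2+\ep\Big[\sum_t(1-2q_t)^2+4c+2F\Big].
\]
\end{lemma}
\begin{IEEEproof}
Fix the private randomness other than the coins. Let $y$ be the outcomes of the first stage. Finish by Lemma \ref{lem:gm}, applied to the posterior law of the unclassified items. Since $\uu$ and the coins used determine $y$,
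\[
\pr(\uu\mid y)\prod_t\pr(y_t\mid y_{<t})\ge \pr(\uu)\,0.12^{c}.
\]
Therefore
\[
T\le\imath(\U)+4c+2F+2+\sum_t\big(1+\log\pr(y_t\mid y_{<t})\big).
\]
The $t$th summand has conditional mean $1-h(q_t)\le(1-2q_t)^2$. Take expectations, and then fix the private randomness and the coins so that $\ep T$ does not increase.
\end{IEEEproof}

We call $\sum_t(1-2q_t)^2+4c+2F$ the \emph{waste}.

\subsection{Units}\label{sec:units}

The \emph{weight} of item $i$ is $-\ln(1-p_i)$. A set $A$ has total weight $w(A)$, and prior probability $\pi(A)=1-e^{-w(A)}$ of being positive. From now on, the \emph{probability} of a set means its posterior probability of being positive. If this is $q$, the set has \emph{effective weight} $-\ln(1-q)$. Effective weights of independent sets add.

A unit owns some items. Besides testing, it may make two kinds of \emph{request} to the next unit.
\begin{itemize}
\item A \emph{query} names a set of probability at most $0.49$, and is answered with the value of that set. We call such a set \emph{light}.
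\item A \emph{loan} supplies a set $Z$ of probability in $[0.115,0.12]$, independent of the borrower's items. The borrower treats $Z$ as one item, whose weight lies in $[0.12,0.13]$. It returns $Z$ when it knows the value of $Z$, or when its knowledge no longer involves $Z$. It holds at most one loan at a time.
\end{itemize}

We will maintain the following rule. Everything learnt while a query is answered is logically equivalent to the value of the queried set, together with a statement about items that are independent of the asker's items and of any set on loan to it. The posterior then factorizes. A unit can therefore be analysed as if its queries were ordinary tests and its loans were new items.

\begin{proposition}\label{prop:unit}
There are absolute constants $K,p_0,n_0$ such that the following holds. Let $n\ge n_0$, $n^{-4}\le\omega\le2p_0$ and $\Lambda=\log(1/\omega)$. Take independent items with weights in $[\omega,1.01\omega]$ and total weight in $[Kn/\Lambda,Kn/\Lambda+1]$. There is a unit on these items which runs through an opening, a service and a closing phase, and which fails with probability at most $n^{-10}$. Until it fails:
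\begin{enumerate}
\item during service it meets any sequence of at most $n$ requests;
\item it makes at most $n/2$ requests, and borrows only while opening or closing;
\item it makes $O(n)$ tests, each with $|1-2q_t|\le n^{-2/3}$.
\end{enumerate}
If it does not fail, it classifies all its items.
\end{proposition}

Sections \ref{sec:chains}--\ref{sec:whole} prove this proposition. We take a large absolute integer $J$, then $p_0$ small in terms of $J$, and then $n_0$ large. Constants in $O(\cdot)$ are independent of these three choices. Put
\[
\beta=\frac1{100J},\qquad \sigma=\omega^\beta,\qquad b=\lceil\beta/\omega\rceil .
\]
We may assume $\beta^{-2}\le\Lambda\le4\log n$ and $\sigma\Lambda\le\beta$, and that $\sigma$ is as small as we wish in terms of $J$. A \emph{block} is a set of $b$ items. Its weight lies in $[\beta,1.02\beta]$.

``With high probability'' (whp) means with probability at least $1-n^{-12}$. Besides Chernoff bounds, we use two facts.
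\begin{itemize}
\item Polynomially many loops, each repeating with conditional probability at most $1/2$, whp all stop within $\log^2n$ repetitions.
\item Consider $O(n)$ steps, each costing at most $\log^4n$. By Azuma's inequality, whp the running cost never exceeds the sum of the conditional means by more than $n^{0.6}$.
\end{itemize}
The unit declares failure as soon as a loop runs longer than this, a prescribed step is impossible, or it would exceed its allowance of tests or requests.

\subsection{Searching a set of bounded ratio}\label{sec:chains}

A unit's knowledge consists of classified items and \emph{clauses}, which are sets of unclassified items known to be positive. Items found to be good are deleted from clauses. A clause is dropped once it is implied by another clause or by a known defective. The posterior is the prior conditioned on the clauses. An unclassified item is \emph{fresh} if it lies in no clause, and \emph{private} if it lies in exactly one.

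\begin{definition}
A \emph{chain} is a sequence of clauses $C_1,\dots,C_r$, disjoint from all other clauses, in which only consecutive clauses meet. With $S_i=C_i\cap C_{i+1}$, we require $w(C_i)\le0.55$ for all $i$, and
\[
0<w(S_i)\le2\beta,\quad w(C_i\setminus S_i)\ge0.11\qquad(i<r).
\]
We call $C_r$ the \emph{top} clause.
\end{definition}

Different chains are independent. Let $W_i$ be the effective weight of $C_i$ under the prior conditioned on $C_1,\dots,C_{i-1}$. A set $S$ of private items of the top clause has probability $\pi(S)/(1-e^{-W_r})$. Its effective weight, which we call its \emph{exposure}, is thus $G(S,W_r)$, where
\[
G(S,W)=-\ln\Big(1-\frac{\pi(S)}{1-e^{-W}}\Big).
\]
It follows that
\begin{equation}\label{eq:rec}
W_{i+1}=w(C_{i+1}\setminus S_i)+G(S_i,W_i).
\end{equation}
For $W\ge0.11$ and $w(S)\le2\beta$ we have $w(S)\le G(S,W)\le10\,w(S)$. By induction,
\begin{equation}\label{eq:W}
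w(C_i)\le W_i\le w(C_i)+20\beta\le0.56.
\end{equation}

To \emph{push} a fresh set $P$ on a set $S$ of private items of the top clause is to query $S\cup P$. We do so only when a positive answer extends the chain. By \eqref{eq:W} the query has probability at most $0.43$, so it is light.

The next lemma removes a top clause. Suppose that $r\ge2$, and write $Y=S_{r-1}$ and $X=C_r\setminus Y$. Whenever we use the lemma we have $|Y|\le|X|\le|Y|/\beta$. Divide $C_r$ into $k=|Y|$ \emph{cells}, each with one item of $Y$, sharing out $X$ as evenly as possible.

\begin{lemma}\label{lem:pop}
A union of $j$ cells has probability at most $20j/k$. A defective in $C_r$ can be found with $O(\log k+J)$ light queries.
\end{lemma}
\begin{IEEEproof}
Let $\nu$ be the probability that $C_{r-1}\setminus Y$ is positive under the prior conditioned on $C_1,\dots,C_{r-2}$. By \eqref{eq:W}, $0.1\le\nu\le0.43$. The posterior on $C_r$ is proportional to the prior multiplied by
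\begin{equation}\label{eq:tilt}
\begin{cases}1&\text{if $Y$ is positive,}\\ \nu&\text{if $Y$ is negative and $X$ is positive,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Cell weights differ by a factor of at most $1.515$, and $\pi(C_r)\ge0.76\,w(C_r)$. So a union $A$ of $j$ cells has probability at most $\pi(A)/(\nu\pi(C_r))\le20j/k$.

Learning the value of a nonempty proper union replaces $C_r$ by that union or by its complement. The result is again a chain whose top clause is divided into cells. While $k\ge50$, query $\lfloor k/50\rfloor$ cells. This is light, and leaves at most $0.99k$ cells.

When $k<50$, query single items until one is positive. Go cell by cell, taking the item of $Y$ last in each cell. Now $\pi(Y)=O(\omega)$, and we use \eqref{eq:tilt} to bound the odds of a positive answer.

For $x\in X$, whose cell still contains some $y\in Y$, the odds are at most
\[
\frac{p_x(\nu+\pi(Y))}{(1-p_x)p_y}<0.5 .
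\]
For $y\in Y$, with a complete cell containing $x'\in X$ and $y'\in Y$ still to come, they are at most
\[
\frac{p_y}{(1-p_y)\big(p_{y'}+\nu(1-p_{y'})p_{x'}\big)}\le\frac{1.01}{1.1}+O(\omega)<0.93 .
\]
Both queries are light. If only the last item of $Y$ remains, it is defective and needs no query. Each cell has $O(J)$ items.
\end{IEEEproof}

We call this search a \emph{pop}. It costs $O(\Lambda)$ queries and drops $C_r$. If the defective found lies in $Y$, then $C_{r-1}$ is dropped too. Otherwise $C_{r-1}$ loses at most some items of $Y$.

Now let $S$ be a set of at most $b$ private items of the top clause, with $w(C_r\setminus S)\ge0.11$. To \emph{clear} $S$, push $|S|$ fresh items on it. If the answer is negative, stop. Otherwise pop the new clause. If the defective found lies in $S$, stop, and if not, repeat with what remains of $S$.

Clearing either shows that all of $S$ is good, or finds a defective in $S$ and drops $C_r$. Each push is positive with probability $O(w(S))$. So on average clearing takes fresh items of weight $O(w(S))$, and makes $O(w(S)\Lambda)$ queries after the first.

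\subsection{Creating and removing chains}\label{sec:bases}

The bottom clause of a chain cannot be popped. Loans solve this problem. If $C_1$ contains a borrowed item, we can \emph{dismantle} the chain: pop until at most $C_1$ remains, and then clear the other items of $C_1$, at most $b$ at a time. The borrowed item keeps the weight of $C_1$ above $0.11$ throughout. At the end no clause remains, and the loan is returned.

Put $\ell=\lceil0.01\log n\rceil$. A \emph{base} is a chain with no borrowed item, whose overlaps are blocks and whose clauses have weight at least $0.39$.

\begin{lemma}\label{lem:base}
Whp, each of the following takes at most $n^{0.78}$ requests and fresh weight at most $n^{0.78}$:
\begin{enumerate}
\item creating up to $n^{0.75}$ bases, each with at least $\ell$ clauses of weight at least $0.4$;
\item removing all clauses of up to $n^{0.75}$ bases, each with at least $\ell-1$ clauses.
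\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Borrow $Z$ and query $Z\cup P$, where $P$ is fresh with weight in $[0.4,0.41]$. Then make $\ell$ pushes, each of a fresh set of this weight on a block. At the first negative answer, dismantle whatever has been built and start again.

If all the answers are positive, query $Z$. Reading the chain in the opposite direction shows that $Z$ has probability at most $0.12/(1-e^{-0.4})<0.49$. The answer either drops $C_1$ or deletes $Z$ from it, and in both cases a base remains. An attempt succeeds with probability at least $0.3^{\ell+1}\ge n^{-0.018}$. So whp $n^{0.77}$ attempts suffice, and each has polylogarithmic cost.

2) Borrow $Z$ and push it on a private block of the top clause. After a negative answer, try again with another block and another loan. After $J$ negative answers in one clause, pop that clause and continue with the next. Every clause keeps weight at least $0.37$.

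Each attempt succeeds with probability at least $0.115$, and at least $J\ell/3$ attempts are available before fewer than two clauses remain. So all attempts fail with probability at most $0.9^{J\ell/3}\le n^{-20}$. After a success, read the chain in the opposite direction. Its bottom clause now contains $Z$, so it can be dismantled. The cost per base is polylogarithmic.
\end{IEEEproof}

\subsection{Producing sets of prescribed probability}\label{sec:devices}

The recursion \eqref{eq:rec} contracts errors in $W_i$ by a factor $O(\beta)$. We use this to control exposures precisely. Let $L$ be the least integer with $J^L\ge n$, and for $0\le i\le L$ put
\begin{gather*}
M=\lceil n^{0.7}\rceil,\qquad M_i=250^{L-i}M,\\
k_i=\min\big(J^i,\lceil n^{2/3}\rceil\big).
\end{gather*}
As $J$ is large, $M_0\le n^{0.75}$. Put $s_i=\beta$ for $i<L$, and $s_L=\sigma$. Divide $[2.8s_i,3.8s_i)$ into $k_i$ equal half-open \emph{bins}.

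A \emph{device} owns $M_0$ bases, and traverses the complete $J$-ary tree of depth $L$ in depth-first order. At a node of depth $i$ it builds a \emph{rack}, which is a family of at most $M_i$ of its chains, each with a new top clause. Each new clause contains $\lfloor1/(100s_i)\rfloor$ disjoint \emph{segments} of $\lceil s_i/\omega\rceil$ private items. A segment has weight in $[s_i,1.02s_i]$, and together the segments weigh at most $0.0102$.

The rack is used in rounds. In round $j$ each of its chains offers its $j$th segment, and the round ends by clearing those segments. A chain leaves the rack if its clause is dropped. For $i<L$, round $j$ is spent visiting the $j$th child of the node. On leaving the node, we pop the clauses of its rack that remain. The use of leaves is described later.

To build a rack at depth $i$, proceed as follows for each of $M_i$ slots.
\begin{enumerate}
\item Set aside a list of fresh items of weight about $0.5$, beginning with the segments. Mark initial parts of the list whose successive weights differ by between $\beta/2$ and $\beta$.
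\item After all lists are fixed, draw an independent label $\xi$, uniform on $[0.3,0.5]$. Let $P$ be the first marked part with $\xi-w(P)\in[2.8\beta,3.8\beta)$.
\item If $i=0$, push $P$ on a private block of a base. If $i\ge1$, choose a chain of the parent rack whose offered segment has exposure in the same bin as $\xi-w(P)$, and push $P$ on that segment. Different slots use different chains.
\end{enumerate}
The chains with positive answers form the rack.

\begin{lemma}\label{lem:rack}
Whp step 3 is always possible, and every rack has the following property at the start of every round:
\begin{quote}
(E) each bin contains the exposures of at least $M_i/(50k_i)$ offered segments.
\end{quote}
Suppose that $g$ leaves are reached, with $gM=O(n)$. Apart from the use made of the leaves, whp this takes $O(\beta\Lambda gM+\Lambda M_0)$ queries and fresh weight $O(gM+M_0)$.
\end{lemma}
\begin{IEEEproof}
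Condition on the history up to the drawing of the labels at a node of depth $i$, and suppose that (E) holds for the parent.

\emph{Step 3.} Let $i\ge1$. At most $0.5/\beta$ marked parts can be chosen, so $\xi-w(P)$ falls in a given bin with probability at most $2.5/k_{i-1}$. We have $M_i/k_{i-1}\ge n^{1/30}/2$. By Chernoff's bound, except with probability $\exp(-\Omega(n^{1/30}))$, each bin is wanted by at most $5M_i/k_{i-1}=M_{i-1}/(50k_{i-1})$ slots. So (E) supplies enough chains.

\emph{Accuracy.} Let $W$ be the value of \eqref{eq:rec} for the new clause. Then $|W-\xi|\le\beta/k_{i-1}$ if $i\ge1$, and $|W-\xi|\le20\beta$ if $i=0$. Since $k_i\le Jk_{i-1}$, in both cases
\begin{equation}\label{eq:acc}
|W-\xi|\le1/(80k_i).
\end{equation}

\emph{Property (E).} Fix a slot and a round, and write $s=s_i$. Let $S$ be the segment for this round, and let $a\le0.0102$ be the weight of the earlier segments. Neither depends on $\xi$. If the chain is still in the rack, the earlier segments have been deleted and the lower clauses are unchanged. So the exposure is $f(W)$, where $f(x)=G(S,x-a)$.

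Direct calculation gives $f(0.3)\ge3.8s$ and $f(0.5)\le2.8s$, and $|f'(x)|\le20s$ for $x\ge0.28$. Hence $f(\xi)$ lies in the middle half of a given bin with probability at least $1/(8k_i)$. By \eqref{eq:acc}, $f(W)$ then lies in that bin.

Call the slot \emph{sound} if its segments contain no defective but the rest of $P$ does. Given the labels, this has probability at least $e^{-0.0102}(1-e^{-0.28})>0.24$. A sound slot gets a positive answer and stays in the rack for all rounds, because work at its descendants touches its clause only through the segments.

The event that a slot is sound and has $f(\xi)$ in the middle half of the bin depends only on its own label and items. These events are therefore independent across slots, and each has probability at least $0.03/k_i$. So (E) fails for this bin and round with probability $\exp(-\Omega(n^{1/30}))$. There are only polynomially many nodes, rounds and bins.

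\emph{Cost.} At most $gJ^{i-L}+1$ nodes of depth $i$ are visited. So there are $O(\beta gM+M_0)$ slots at internal nodes, and $O(gM+M_0)$ slots in all. Each slot takes one push and fresh weight $O(1)$, and each internal slot takes at most one pop. A visit to a node of depth $i\ge1$ is followed by at most $250M_i$ clearings at its parent. This gives $O(gM+M_0)$ clearings, each with mean cost $1+O(\beta\Lambda)=O(\beta\Lambda)$. Apply Azuma's inequality.
\end{IEEEproof}

We use devices in two ways. A device hands out sets which are independent of everything outside their own chains, and which are used only as wholes. It is \emph{idle}, and accepts a new order, once they have been returned.
\begin{itemize}
\item A \emph{tap}, given $u\le0.51$, hands out one set, called a \emph{pad}, with probability in $[u-20\sigma^2,u]$. A pad is returned either with its value or with no information about it.
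\item A \emph{tuner}, given $v\in[8.5\sigma,8.7\sigma]$, hands out two sets whose union has effective weight within $n^{-2/3}/2$ of $v$. Both are returned with their values.
\end{itemize}

\begin{lemma}\label{lem:dev}
Whp a tap or a tuner fills its first $z$ orders, for all $z=O(n)$, using at most $O(\beta z)+n^{0.78}$ queries and fresh weight $O(z/\Lambda)+n^{0.78}$.
\end{lemma}
\begin{IEEEproof}
\emph{Taps.} By (E), a leaf rack has at least $M/50$ chains. The tap uses their top clauses one at a time, and moves to the next leaf when all are finished. It divides the current clause into $b$ cells and hands out unions of cells. By Lemma \ref{lem:pop}, the required accuracy is available while there are $k\ge\sigma^{-2}$ cells. Once there are fewer, it pops the clause, using $O(\log\sigma^{-2}+J)=O(\beta\Lambda)$ queries.

Suppose that a pad contains a fraction $x$ of the cells. It is positive with probability at most $20x$. It is negative with probability at most $20(1-x)$, since its complement is then positive. So the expected decrease in $\log k$ per order is at most $20h(x)\le20$.

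Finishing a clause requires a total decrease of $\log(b\sigma^2)\ge\Lambda/2$. So whp $z$ orders use $O(z/\Lambda+n^{0.6})$ clauses, and $gM=O(z/\Lambda+M)$. Lemma \ref{lem:rack} now gives the bounds.

\emph{Tuners.} In each round at a leaf, the tuner fills $\lfloor M/600\rfloor$ orders. Given $v$, it takes two fresh sets $X,X'$ of the size of a segment, and puts
\[
v'=v-w(X)-w(X')\in[6.46\sigma,6.7\sigma].
\]
Pair each bin whose midpoint $x$ lies in $[3\sigma,3.2\sigma]$ with the bin containing $v'-x\in[3.26\sigma,3.7\sigma]$. This gives at least $k_L/6$ disjoint pairs of bins. By (E), there are at least $M/300$ disjoint pairs of chains whose exposures sum to within $1.5\sigma/k_L$ of $v'$.

Fewer than $M/300$ chains have been used in this round, so one of these pairs is unused. If its segments are $S$ and $S'$, hand out $S\cup X$ and $S'\cup X'$. Each is the first query in the clearing of its segment. When the values come back, complete the two clearings.

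At the end of the round, the unused segments must be cleared too. We obtain their first answers $J$ at a time, by Dorfman's method. Form the $J$ sets $S\cup X$, and query their union together with a pad ordered with $u=\beta$. The pad comes from a tap reserved for this tuner. If the answer is positive, which has probability at most $2\beta$, query the $J$ sets one by one. Because of the pad, each has probability $O(\sigma/\beta)$, so these queries are light. Afterwards the pad is either known to be positive or unconstrained. The mean number of queries is at most $1+2\beta J\le2$.

Per order, there are $O(\beta)$ such batches and $O(1)$ clearings. Apart from its first answer, each clearing uses on average $O(\sigma\Lambda)\le O(\beta)$ queries. It takes fresh weight $O(\sigma)\le O(1/\Lambda)$ on average. Also $gM=O(\sigma z+M)$, and each leaf ends with at most $M$ pops. Azuma's inequality, Lemma \ref{lem:rack} and the bound for taps complete the proof.

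In both cases the tree is large enough, since it has at least $n$ leaves and each leaf fills $\Omega(M)$ orders.
\end{IEEEproof}

\subsection{Answering queries by fair tests}\label{sec:answer}

Call a set \emph{nearly fair} if its effective weight lies in $[\ln2-8.7\sigma,\ln2-8.5\sigma]$. Any set of probability at most $0.4999$ can be made nearly fair by adding a pad. In the next two lemmas, the given set is independent of the chains of all idle devices.

\begin{lemma}\label{lem:balance}
The value of a nearly fair set $E$ can be found using, on average, at most $3$ tests, $O(1)$ orders and $\beta$ queries. Each test has $|1-2q_t|\le n^{-2/3}$. What is learnt is equivalent to the value of $E$ and statements about the devices used.
\end{lemma}
\begin{IEEEproof}
Put $E_1=E$ and $Q_0=\emptyset$. For $j=1,\dots,J$, do the following, stopping at the first negative test.
\begin{enumerate}
\item If $j\ge2$, order a pad $E_j$ which makes $Q_{j-1}\cup E_j$ nearly fair.
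\item Order two sets from a tuner, and add them to $Q_{j-1}$ to form $Q_j$, so that $Q_j\cup E_j$ has effective weight within $n^{-2/3}/2$ of $\ln2$.
\item Test $Q_j\cup E_j$.
\end{enumerate}
Different values of $j$ use different devices.

Before conditioning on these tests, the $E_j$ and the tuning sets are independent. Each $E_j$ has probability above $1/3$, and each tuning set has probability at most $9\sigma$. So, whatever the values of the tuning sets, the tests so far are all positive with probability at least $3^{-J}$. Each tuning set therefore keeps probability at most $9\sigma3^J$, even given the values of the others. This is tiny, so step 1 is always possible.

If test $j$ is the first negative one, then $Q_j$ and $E_j$ are negative and $E_1,\dots,E_{j-1}$ are positive. All the sets can be returned with their values.

If all $J$ tests are positive, query the $2J$ tuning sets one by one. These queries are light. If all are negative, every $E_j$ is positive. Otherwise let $i$ be the first index with $Q_i$ positive. Then $E_1,\dots,E_{i-1}$ are positive, and nothing has been learnt about $E_i,\dots,E_J$. If $i=1$, return all pads and tuning sets and start again.

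A restart has probability at most $9\sigma$. One attempt uses on average at most $2.1$ tests and $2J(0.51)^J$ queries.
\end{IEEEproof}

\begin{lemma}\label{lem:answer}
The same holds for any light set $A$, with on average $O(1)$ tests, $O(1)$ orders and $O(\beta)$ queries.
\end{lemma}
\begin{IEEEproof}
We use a recursive procedure. A call at depth $J$ passes its set to the next unit as a query. A call at smaller depth, on a set $A$ of probability $a\le0.49$, adds pads to make $A$ nearly fair and applies Lemma \ref{lem:balance} to the union. If the union is negative, the call is complete. Otherwise it continues as follows. We omit errors of size $O(\sigma)$, which the numerical margins absorb. The union of the pads has probability $d=(1/2-a)/(1-a)$ before the test.

(i) If $a\le0.24$, use one pad. Now $A$ has probability $2a\le0.48$. Call the procedure on $A$. Afterwards the pad is either known to be positive or unconstrained.

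(ii) If $a\ge0.35$, use one pad $D$. It now has probability $2d\le0.462$. Call the procedure on $D$. If $D$ is negative, then $A$ is positive. If $D$ is positive, then $A$ again has probability $a$, and we call the procedure on $A$.

(iii) If $0.24<a<0.35$, first order a pad $D_1$ with $u=0.23$. Then $A\cup D_1$ has probability at most $0.4995$, and we add a second pad $D_2$, of probability at most $0.146$. After the positive test, $D_1$ has probability $0.46$. Call the procedure on $D_1$. If it is negative, call the procedure on $D_2$, whose probability is then at most $0.146/(1-0.5/0.77)<0.42$. If both are negative, then $A$ is positive. Otherwise, which has probability $2d\le0.685$, the set $A$ again has probability $a$, and we call the procedure on $A$.

All these calls are on light sets. Each depth has its own two taps. By induction, a call reveals only the value of its set and statements about the devices it uses.

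Give a call score $0.6$ if $a\ge0.45$, and score $1$ otherwise. The expected total score of the calls it makes directly is at most
\[
\begin{array}{ll}
\frac12&\text{in (i)},\\[2pt]
\frac12(1+0.462)&\text{in (ii), }a<0.45,\\[2pt]
\frac12(1+0.182\times0.6)&\text{in (ii), }a\ge0.45,\\[2pt]
\frac12(0.6+0.54+0.685)&\text{in (iii)}.
\end{array}
\]
Each of these is less than $0.93$ times the score of the call itself. Allowing for the omitted errors, the expected number of calls at depth $j$ is at most $0.95^j/0.6$. So there are on average at most $34$ calls in all, and $O(\beta)$ calls at depth $J$.
\end{IEEEproof}

\subsection{Searching the whole of a unit}\label{sec:whole}

\begin{IEEEproof}[Proof of Proposition \ref{prop:unit}]
\emph{Opening.} Create the bases for $O(J)$ devices, by Lemma \ref{lem:base}. These are the devices used in Section \ref{sec:answer}, one tap for loans, and one tap for closing.

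\emph{Service.} Answer queries by Lemma \ref{lem:answer}. Make each loan by ordering a pad with $u=0.12$ from the loan tap. That tap is not touched until the loan is returned, so the rule of Section \ref{sec:units} is respected.

One request causes at most $\log^3n$ tests, orders and queries, not counting the internal work of the devices. By Azuma's inequality, whp $n$ requests cause $O(n)$ tests, $O(n)$ orders and $O(\beta n)$ such queries. By Lemma \ref{lem:dev}, the devices make a further $O(\beta n)$ queries. The fresh weight taken so far is $O(n/\Lambda)$. None of these constants depends on $K$, so we can fix $K$ such that at least half of the total weight is still fresh.

\emph{Closing, first part.} Repeatedly order a nearly fair pad and find its value by Lemma \ref{lem:balance}. Stop when the fresh weight is below $n^{0.9}$. One repetition causes at most $\log^3n$ orders, and each order causes $O(1)$ changes of leaf. So one repetition takes fresh weight at most $n^{0.8}$, and the supply does not run out.

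We claim that whp there are $O(n)$ repetitions. The posterior on the unit's items is their prior conditioned on an event which contains their true configuration. This event only shrinks. Each repetition includes a test on these items alone, which multiplies the prior probability of the event by at most $0.51$. On the other hand, whp the unit has $O(n/\Lambda)$ defectives, and then the true configuration has prior probability $2^{-O(n)}$. This proves the claim. As in the service phase, whp this part takes $O(n)$ tests and $O(\beta n)$ queries.

\emph{Closing, second part.} Pop all clauses above the bases. Each base has then lost at most one block or its top clause, so Lemma \ref{lem:base} removes the bases. Every unclassified item is now fresh. Their total weight is at most $2n^{0.9}$, and whp they include at most $3n^{0.9}$ defectives.

While the number $m'$ of these items is at least $\log^3n$, take a set $Y$ of $\min(b,\lfloor m'/\log^3n\rfloor)$ of them. Borrow $Z$ and query $Y\cup Z$. If the answer is positive, clear $Y$. Enough fresh items are available, because clearing repeats at most $\log^2n$ times.

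Each such step finds a defective or shows that all of $Y$ is good. So there are $O(n^{0.9}/\beta+\log^4n)$ steps, each of polylogarithmic cost. Finally, query the last $\log^3n$ or fewer items singly.

In total the unit makes $O(\beta n)+n^{0.95}$ requests. This is at most $n/2$ when $J$ is large. All its tests are those of Lemma \ref{lem:balance}. We have used $O(J)$ events that hold whp, so the failure probability is at most $n^{-10}$.
\end{IEEEproof}

\begin{remark}\label{rem:fail}
Failure does not spread to other units. A unit that fails tests directly any set whose query is pending, and any set it has borrowed. Its earlier tests contained these sets whole or not at all, so this restores the factorization of the posterior. It then leaves its own items alone. It answers later queries by direct tests, and meets later requests for loans with coins. A set that it has already lent remains a valid loan.
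\end{remark}

\subsection{Bounding the expected number of tests}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}, part 1]
The lower bound is the source coding bound. For the upper bound we construct a first stage with expected waste $O(1)+2\mu_+$, and apply Lemma \ref{lem:waste}. Constants may now depend on $J$, $p_0$ and $n_0$. Items with $p_i>p_0$ are not touched in the first stage, and contribute $2\mu_+$.

\emph{Forming the units.} Let $m$ be the total weight of the items with $p_i\le p_0$ that have not yet been assigned to a unit. While $m$ exceeds a large constant $m_0$, form a unit as follows.

Put $n=\lfloor m^{0.9}\rfloor$ and $\tau=m^{-3}$. Starting from the unassigned items, repeatedly merge the two lightest objects, as long as both weigh less than $\tau$. We call a merged object a \emph{bundle}, and treat it as one item. All but at most one of the resulting objects have weight in $[\tau,2p_0]$.

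This range is covered by $O(\log m)$ intervals $[\omega,1.01\omega]$, and the objects in one of them have total weight $\Omega(m/\log m)$. Assign some of these, with total weight in $[Kn/\Lambda,Kn/\Lambda+1]$, to a unit of size $n$. Undo the unused bundles.

Each unit is at least half the size of the one before, so it can meet all of that unit's requests. The last unit has bounded size. Its requests are met by direct tests and coins, with waste $O(1)$. The items left unassigned contribute at most $2m_0$.

Open the units from last to first, and then close them from first to last. Thus whenever a unit makes a request, the next unit is in its service phase.

\emph{Waste of a unit.} Its nearly fair tests contribute $O(n\cdot n^{-4/3})=O(m^{-0.3})$. If it fails, then by Remark \ref{rem:fail} it adds $O(n)$ direct tests and coins, and may leave all its defectives unidentified. The number of these defectives has second moment $O(n^2)$. By the Cauchy--Schwarz inequality, failure contributes $O(n^{-4})$ on average.

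\emph{Waste in the bundles.} After all units have closed, search each defective bundle of each successful unit for one defective. Descend its merge tree, always testing the lighter child. All earlier tests contained the bundle whole or not at all. So, on reaching a node, the posterior there is the prior conditioned on that node being positive.

A node whose children weigh $x\le y$ is reached with probability at most $x+y$. Its test has $q=(1-e^{-x})/(1-e^{-x-y})$, so
\[
(1-2q)^2\le|1-2q|\le\frac{y-x}{x+y}+(x+y).
\]
Its expected waste is therefore at most $(y-x)+(x+y)^2$.

Successive merges satisfy $x_1\le y_1\le x_2\le y_2\le\dots<\tau$, so the terms $y-x$ sum to at most $\tau$. The same ordering shows that weights at least double in every two steps up a tree. Hence the ancestors of any item have total weight at most $8\tau$, and the terms $(x+y)^2$ sum to at most $8\tau m$.

A bundle of weight $w<2\tau$ contains on average at most $w^2/2$ defectives beyond its first. So these searches leave on average at most $\tau m$ defectives unidentified. Altogether, the bundles of this unit contribute $O(m^{-2})$.

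\emph{Summation.} Forming a unit reduces $m$ by $\Omega(m^{0.9}/\log m)$. So $O(j2^{0.1j})$ units are formed while $2^j\le m<2^{j+1}$. Their total expected waste is at most a constant times
\[
\sum_{j\ge1}j\,2^{0.1j}\,2^{-0.3j}<\infty .
\]
This proves \eqref{eq:main}.
\end{IEEEproof}

\subsection{Controlling the error probabilities}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}, part 2]
The outcome sequences form a prefix code for $\U$. By Kraft's inequality,
\[
\ep\,2^{\imath(\U)-T}=\sum_{\uu}2^{-T(\uu)}\le1 .
\]
Since $\max(x,0)\le2^x$, we get $\ep(\imath(\U)-T)^+\le1$. With \eqref{eq:main}, this gives $\ep(T-\imath(\U))^+\le\Delta+1$. If $T>B$, then either $\imath(\U)>B-t$ or $T-\imath(\U)>t$. Markov's inequality gives \eqref{eq:suc}.
\end{IEEEproof}

\section{Results for capacity and dispersion}

Let $t\to\infty$ with $\Delta/t\to0$. By \eqref{eq:suc} and \eqref{eq:conv}, the best success probability $P^*(B)$ with $B$ tests satisfies
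\begin{equation}\label{eq:sand}
\begin{aligned}
P^*(B)&\ge\pr(\imath(\U)\le B-t)-o(1),\\
P^*(B)&\le\pr(\imath(\U)\le B+t)+o(1),
\end{aligned}
\end{equation}
uniformly in $B$.

\begin{IEEEproof}[Proof of Corollary \ref{cor:cap}]
Take $t=\sqrt{\Delta H}=o(H)$ in \eqref{eq:sand}. The two requirements for strong capacity $1$ then say that, for every $\epsilon>0$, both $\pr(\imath(\U)\le(1-\epsilon)H)$ and $\pr(\imath(\U)>(1+\epsilon)H)$ tend to $0$.

It remains to check the regimes of \cite{kjp}. There $\mu=o(H)$, and the variance condition, together with the choice of discarding threshold, forces $\log N=o(H)$. Splitting the items according to whether $p_i\ge1/N$ gives
\[
V\le H\log N+\log^2N+O(\mu)=o(H^2).
\]
Chebyshev's inequality then gives $\imath(\U)/H\to1$ in probability.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:disp}]
Take $t=\Delta^{1/2}V^{1/4}=o(\sqrt V)$ in \eqref{eq:sand}. Then $P^*(\lfloor H+x\sqrt V\rfloor)\to\Phi(x)$ for each real $x$, which gives the expansion. For identical probabilities, $\imath(\U)$ is an affine function of a binomial variable, and this is asymptotically normal when $Np\to\infty$.
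\end{IEEEproof}

\section{Discussion}

Theorem \ref{thm:main} determines the optimal expected number of tests up to an additive constant, for all populations whose probabilities are at most $p_0$. Neither term of $\Delta$ can be omitted. A single item with tiny $p_1$ needs one test although $H$ is close to $0$, so $C_0\ge1$. For identical $p\ge(3-\sqrt5)/2$, Ungar \cite{ungar} showed that individual testing is optimal. At $p=0.4$, the excess over $H$ is therefore proportional to $\mu$.

We have not tried to optimize the constants. The proof gives a very small $p_0$ and a very large $C_0$, so the algorithm is not intended for practical use. It remains open to find the largest admissible $p_0$, and to decide whether $C_0$ can approach the Huffman value $1$ as $\max_ip_i\to0$.

\end{document}
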